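# How Many Heft Queries Does Array Partitioning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional array of size $N$ is to be cut along its axes into few tiles, so that no tile exceeds a given bound under a monotonic heft function. Muthukrishnan and Suel approximate the optimal number of tiles within $d^d+\epsilon$, using a number of heft queries that is logarithmic in $N$. We ask for the best ratio that so few queries allow, when $d\ge 2$ is fixed, computation is free, and the number of queries may depend arbitrarily on the optimum.

The answer is a sharp threshold $\kappa_d$, defined by a covering problem for arcs of a circle. Every larger ratio can be achieved with logarithmically many queries. Every smaller ratio requires $\Omega(N^{1/d})$ queries, unconditionally. We prove that $\kappa_2=4$, so the known ratio is optimal in two dimensions. In contrast, $\kappa_3=16$ rather than $27$, and $\kappa_d<d^d$ for all $d\ge3$. When the heft is the sum of nonnegative entries, the threshold is exactly $2^{d-1}$. We also obtain the ratio $d^d+\epsilon$ with a number of queries that is optimal, for general monotonic hefts, up to a factor polylogarithmic in $N$.

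## 1 Introduction

A common way to distribute or summarize a multi-dimensional array is to cut each axis into intervals. Every resulting tile must stay below a bound on some measure, called its *heft*, and there should be few tiles. Muthukrishnan and Suel [15] gave a reweighting algorithm for this problem that never reads the array. It only asks for the hefts of candidate tiles, and the number of questions grows logarithmically with the size of the array. It uses about $d$ times too many dividers on each axis, and thus about $d^d$ times too many tiles.

In this paper, we determine how much of this loss is caused by lack of information. Two examples illustrate the question and the answer.

**Example 1 (Measured Load):** *In a simulation, the memory or time needed by a region may be known only after a processor has tried to handle it. Choosing a partitioning is then cheap, while testing it is expensive. We would like a good partitioning after few tests, even if the domain has very fine resolution.*

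**Example 2 (An Unknown Shift):** *Suppose we know that an optimal three-dimensional partitioning has its dividers at $\theta+\mathbb Z$ on every axis, for an unknown $\theta\in\mathbb R/\mathbb Z$. An overloaded tile must be cut by the optimum, so it tells us that $\theta$ lies in one of its three sides, taken modulo $1$. This is useless if the sides cover the circle.*

*A trial partitioning with spacing just below $1/3$ has no useless tiles, at the cost of a factor of about $27$. But consider dividers at*
$$\tfrac12\mathbb Z,\qquad \tfrac14+\tfrac12\mathbb Z,\qquad \tfrac18+\tfrac14\mathbb Z .$$
*The first two sides of any tile leave a quarter of the circle uncovered, and the third side never contains that quarter. Again no tile is useless, and the factor is only $2\cdot2\cdot4=16$.*

Our main result is that the situation of Example 2 is the hardest one. Any arrangement of dividers that works for an unknown shift yields an algorithm with the same ratio for all inputs, and no algorithm with few queries can beat all such arrangements.

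## 2 Problem Definition

**Tiles and Partitionings:** The dimension $d\ge2$ is fixed. The array has side lengths $n_1,\dots,n_d\ge2$ and size $N=\prod n_i$. We view axis $i$ as the segment $[0,n_i]$, with one row in each unit interval, and call $1,\dots,n_i-1$ its *positions*. A *tile* is a box $\prod[u_i,v_i]$ with integers $0\le u_i<v_i\le n_i$.

A *partitioning* selects some positions on each axis as *dividers*. They split the axis into *strips*, and the tiles of the partitioning are the products of strips. A partitioning *cuts* the tile $\prod[u_i,v_i]$ if, on some axis $i$, it has a divider in the open interval $(u_i,v_i)$.

**Hefts:** A heft function $h$ assigns a number to each tile. We always assume that it is *monotonic*, that is, $h(r)\le h(r')$ for $r\subseteq r'$. As in [15], MAX-SUM-ID denotes the case where $h(r)$ is the sum of the entries in $r$, all nonnegative.

Given a bound $\delta$, a tile is *heavy* if $h(r)>\delta$. A partitioning is *feasible* if none of its tiles is heavy. By monotonicity, a feasible partitioning cuts every heavy tile. We assume that one exists, and write $\mathrm{OPT}$ for the least number of tiles in one.

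**Problem Statement:** An algorithm knows $\delta$ and the side lengths, and may query $h(r)$ for any tile $r$. We count only queries. A *$c$-approximation* returns a feasible partitioning with at most $c\cdot\mathrm{OPT}$ tiles, with probability at least $1/2$ if it is randomized. We call $\kappa$ the *query threshold* of a class of heft functions if both of the following hold:

1. For every $c>\kappa$, some deterministic $c$-approximation makes at most $g(\mathrm{OPT})\log N$ queries, for some function $g$.
2. For every $c<\kappa$, every $c$-approximation needs $\Omega(N^{1/d})$ queries on a family of instances with bounded $\mathrm{OPT}$.

**Shapes:** Our algorithms are given a *shape* $(p_1,\dots,p_d)$, with the promise that some feasible partitioning $H_0$ has at most $p_i$ strips on axis $i$. We put $k_i=p_i-1$, $K=\sum k_i$ and $P=\prod p_i$, and ignore the trivial case $K=0$.

If the promise is false, an algorithm may report failure. It still obeys its bounds on queries and output size, and it returns only partitionings that it has verified. The promise can therefore be removed by trying shapes in order of increasing $P$. Constants in asymptotic notation may depend on $d$ and on the target ratio.

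## 3 Contributions of this Paper

We show that query thresholds exist, and obtain the following values.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Ratio achieved in [15] | $4+\epsilon$ | $27+\epsilon$ | $d^d+\epsilon$ |
| Threshold, monotonic hefts | $4$ | $16$ | $d!\le\kappa_d\le\frac{(d-1)^{d+1}}{d-2}$ |
| Threshold, MAX-SUM-ID | $2$ | $4$ | $2^{d-1}$ |

(1) **Monotonic hefts:** In every dimension, the threshold equals the constant $\kappa_d$ of Definition 5.1 (Theorems 1 and 4). The algorithm makes $2^{2^{O(\mathrm{OPT})}}\log N$ queries.

(2) **Value of the threshold:** We determine $\kappa_2$ and $\kappa_3$, and bound $\kappa_d$ in general (Theorem 5). The factor $d+\epsilon$ of [15] cannot be lowered on all axes at once. Nevertheless, for $d\ge3$ the product of the factors can be lowered.

(3) **MAX-SUM-ID:** The threshold is $2^{d-1}$ (Theorems 3 and 6). The algorithm makes $\mathrm{OPT}^{O(\mathrm{OPT})}\log N$ queries, and the lower bound holds although queries return exact sums.

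(4) **Fewer queries for the known ratio:** Given a shape, the algorithm of [15] tests $O(K\log N)$ trial partitionings. We achieve the same ratio with $O(\min\{K,\log N\}\log N)$ trials (Theorem 2). Without a shape we use $O(\mathrm{OPT}\log^{d+1}N)$ queries, while $\Omega(\mathrm{OPT})$ are necessary for general monotonic hefts.

## 4 Related Work

**Algorithmic Results:** Khanna, Muthukrishnan and Skiena [13] reduced the problem to Set Cover. Gaur, Ibaraki and Krishnamurti [11] obtained a factor $d$ for the number of dividers by rounding a linear program for stabbing boxes. Chu et al. [6] gave a fixed-parameter $7/4$-approximation for the number of lines stabbing a set of rectangles. These methods start from an explicit list of the heavy tiles.

The best previous result we know for logarithmically many queries is [15]. Each of its iterations uses only one heavy tile. Balin et al. [1] use the loads of all tiles in a subgradient heuristic, which they evaluate experimentally.

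**Hardness Results:** Optimal partitioning is NP-hard [12]. The stabbing linear program has integrality gap $d$ [3]. Elbassioni, Gajjala and Ray [10], building on the Unique Games theorem, show that approximating the number of stabbing hyperplanes within $d-\epsilon$ is NP-hard. These results concern computation on an explicit input with a growing optimum. Our bounds hold for bounded optimum and unlimited computation. We know of no earlier query lower bounds for this problem.

**Techniques:** Our first algorithm eliminates candidates, as the halving algorithm of learning theory does [14]. The second combines the reweighting of [4, 7, 15] with a charging step in the style of Bar-Yehuda and Even [2]. The third replaces a divider by the two neighboring lines of a coarse grid, a step also used in [6].

The connection between shifted grids and arcs covering a circle is used in [10] to couple random roundings. Hiding a change that only the corners of a range query can detect is a known device; see, e.g., [8]. Our analysis of $\kappa_d$ uses the moving-knife argument of Dubins and Spanier [9], together with rotation numbers. Calegari and Walker [5] study extremal rotation numbers of a single product of circle maps, whereas we must constrain the products in all orders at once.

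## 5 Approximation Algorithms

### 5.1 Preliminaries

**Definition 5.1** *A* pattern *consists of nonempty, locally finite sets $T_1,\dots,T_d\subset\mathbb R$ with $T_i+w_i=T_i$ for some positive integers $w_i$. Its* densities *are $a_i=|T_i\cap[0,w_i)|/w_i$. An* $i$-arc *is the image in $\mathbb R/\mathbb Z$ of a closed interval between consecutive points of $T_i$. The pattern is* safe *if no choice of one $i$-arc for each $i$ covers $\mathbb R/\mathbb Z$. We define*
$$\kappa_d=\inf\{a_1a_2\cdots a_d:\ \text{the pattern is safe}\}.$$

In a safe pattern every arc is shorter than the circle, so every $a_i>1$.

**Lemma 5.1** *For $d=2$ there is a safe pattern with densities $(2,2)$. For $d\ge3$ and $q=d-1$, there is one with densities $(q,\dots,q,\,q^2/(q-1))$.*

**Proof:** For $d=2$, take the first two sets of Example 2. For $d\ge3$, scale the circle to circumference $q^2$. Let $T_i=i+q\mathbb Z$ for $i\le q$, and let $T_d=\frac12+(q-1)\mathbb Z$.

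Suppose that some choice of arcs covers the circle, and list a minimal subcover in cyclic order. The sum of its lengths, minus the overlaps of consecutive arcs, equals $q^2$. Two consecutive arcs from the first $q$ axes overlap by at least $1$, since their endpoints differ modulo $q$. A $d$-arc overlaps each neighbor by at least $1/2$.

Let $j\le q$ be the number of arcs from the first $q$ axes. Lengths minus overlaps come to at most $j(q-1)$ if no $d$-arc is used, and at most $(j+1)(q-1)$ otherwise. Both are less than $q^2$. ■

**Definition 5.2** *Let $V$ be a nonempty set of partitionings. A partitioning $G$ is* $\eta$-informative *for $V$ if each tile of $G$ is left uncut by at least $\eta|V|$ members of $V$.*

### 5.2 From Patterns to Algorithms

**The Algorithm:** Fix a safe pattern with densities $a_i$. The value of $\eta$ will come from Lemma 5.3.

Algorithm *PATTERN*.

1. Let $V$ be the set of all partitionings with at most $k_i$ dividers on each axis $i$.
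2. While $V$ is nonempty:
   - (a) Choose an $\eta$-informative $G$ for $V$ with at most $a_ik_i$ dividers on each axis $i$.
   - (b) Query the tiles of $G$. If none is heavy, return $G$.
   - (c) Pick a heavy tile of $G$, and delete from $V$ all members that do not cut it.

**Analysis of the Algorithm.** We must show that Step (2a) is possible with $\eta$ independent of $N$. We first find, inside an arbitrary $V$, a structure resembling the unknown shift of Example 2. We then lay the pattern over that structure.

We will designate certain positions as *markers*. A *gap* is a maximal nonempty run of unmarked positions. A *site* is a marker or a gap, so the sites of an axis are linearly ordered. The *type* of a partitioning is the set of sites that contain its dividers. For sets of sites, $X<Y$ means that all of $X$ lies to the left of all of $Y$.

**Lemma 5.2** *Fix $m\ge3$. There is $\eta=2^{-2^{O(K)}}$ with the following property. For every nonempty set $V$ of partitionings with at most $k_i$ dividers on each axis $i$, there are markers and types $\tau_1,\dots,\tau_m$, each type shared by at least $\eta|V|$ members of $V$. On axis $i$, the sites of these types form at most $k_i$ groups, each to the left of the next. If $X_s$ denotes the part of $\tau_s$ in a group, then every $X_s$ is nonempty and the group is*

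- fixed: *$X_1=\dots=X_m$ is a single marker, or*
- rising: *$X_1<X_2<\dots<X_m$, or*
- falling: *$X_m<\dots<X_2<X_1$.*

**Proof:** By Ramsey's theorem, there is $L=2^{2^{O(K)}}$ such that every coloring of the pairs from $\{1,\dots,L\}$ with $16^K$ colors has a monochromatic set of size $m$. Put $\mu=1/(4LK)$.

*Choosing the markers.* The *mass* of a position is the fraction of $V$ with a divider there. The total mass is at most $K$. Scan each axis, and mark the current position whenever the mass accumulated since the last marker exceeds $\mu$. Every gap then has mass at most $\mu$, and there are at most $2K/\mu+d$ sites. Hence there are at most $Z=(2K/\mu+d+1)^K$ types.

*Choosing the types.* Put $\eta=1/(2Z)$, and call a type *popular* if at least $\eta|V|$ members have it. At least half of $V$ has a popular type. Choose $L$ popular types in turn, each using no gap that an earlier one uses. (A type without gaps may be repeated.) This is possible because fewer than $LK$ gaps are forbidden at any time, and they exclude at most a quarter of $V$.

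For $s<t$, list the sites of the $s$-th and $t$-th types along each axis. Record for each site whether it belongs to the first type, the second, or both. This colors the pairs with at most $4^{2K}$ colors. Let $\tau_1,\dots,\tau_m$ be a monochromatic subsequence.

*Forming the groups.* Fix axis $i$. Since $m\ge3$, all $\tau_s$ have the same number $\ell\le k_i$ of sites on it, say $x_1(s)<\dots<x_\ell(s)$. For $s<t$, the outcome of comparing $x_j(s)$ with $x_{j'}(t)$ depends only on $j$ and $j'$. In particular, each sequence $x_j(\cdot)$ is strictly increasing, strictly decreasing, or constant. A constant sequence is a marker, since no gap is used twice.

Call $j$ and $j+1$ *linked* if $x_{j+1}(s)\le x_j(t)$ for some $s,t$; necessarily $s\ne t$. Each maximal run of linked indices defines a group. By construction, each group lies to the left of the next. A group with one index has one of the three stated forms.

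Suppose a link has $s<t$. Then for all $s<t$,
$$x_j(s)<x_{j+1}(s)\le x_j(t)<x_{j+1}(t),$$
so both sequences increase. Moreover $x_{j+1}(1)\le x_j(2)<x_j(3)$, so the middle inequality is always strict. Symmetrically, a link with $s>t$ makes both sequences decrease. All links of a group thus have the same direction.

Consider an increasing group with first index $j$. Suppose $x_{j'}(s)<x_j(t)$ for all $s<t$, and $j'+1$ is in the group. Then
$$x_{j'+1}(1)<x_{j'}(2)<x_j(3),$$
and hence $x_{j'+1}(s)<x_j(t)$ for all $s<t$. By induction the group is rising. In the same way, a decreasing group is falling. ■

**Lemma 5.3** *Step (2a) can always be carried out with $\eta=2^{-2^{O(K)}}$.*

**Proof:** Translate the whole pattern so that it contains no integer. The fractional parts of its points split $(0,1)$ into open intervals. Subdivide if necessary to get $m\ge3$ intervals, and label them $1,\dots,m$ from left to right. Their integer translates, with the same labels, are called *cells*.

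Modulo $1$, a cell is either contained in an arc or disjoint from it. Any choice of one arc per axis leaves a nonempty open set uncovered. It therefore misses the cell of some label entirely.

Apply Lemma 5.2 with this $m$, and consider axis $i$. Put a divider on the marker of every fixed group. Let $n'$ be the number of other groups, and list their sets $X_s$ from left to right. The subscripts read $1,\dots,m$ in a rising group and $m,\dots,1$ in a falling group.

Now walk along the real line, starting at an integer $z$. Take the $n'$ groups in order, moving one unit to the right for a rising group and one unit to the left for a falling group. The labels of the cells visited are exactly the listed subscripts, so each listed set corresponds to one visit.

Whenever the walk passes a point of $T_i$ between the visits for consecutive sets $X<X'$, put a divider on a marker $y$ with $\max X\le y\le\min X'$. Such a marker exists because distinct gaps are separated by markers. After this, no strip has sites of both $X$ and $X'$ in its interior.

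If $z$ is uniform in $\{0,\dots,w_i-1\}$, each unit step passes $a_i$ points of $T_i$ in expectation. So some $z$ gives at most $a_in'$ dividers. Since $a_i>1$, the total including the fixed groups is at most $a_ik_i$. Doing this on every axis defines $G$.

Consider a strip of $G$ on axis $i$. Its interior contains no marker of a fixed group. Take the listed sets that have a site in its interior. The walk passes no point of $T_i$ between their visits, so their cells all lie, modulo $1$, in a single $i$-arc.

A tile of $G$ thus gives one arc per axis, and some label $s$ is missed by all of them. No site of $\tau_s$ lies in the interior of a side of this tile. Hence none of the at least $\eta|V|$ members of type $\tau_s$ cuts it. ■

**Theorem 1** *Fix a safe pattern with densities $a_i$. Given a shape, a feasible partitioning with at most $a_ik_i$ dividers on each axis $i$ can be found with $2^{2^{O(K)}}\log N$ queries. Consequently, there is a deterministic $(a_1\cdots a_d)$-approximation that makes $2^{2^{O(\mathrm{OPT})}}\log N$ queries.*

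**Proof:** Initially $|V|\le N^K$. Each unsuccessful iteration deletes at least an $\eta$ fraction of $V$, so there are at most $1+\eta^{-1}K\ln N$ iterations. Since $H_0$ is never deleted, the algorithm returns a partitioning. Each $G$ has at most $\prod(a_ik_i+1)\le a_1\cdots a_d\,P$ tiles. For the second statement, try shapes in order of increasing $P$, and note that $K<P$. ■

**Corollary 1.1** *With $2^{2^{O(\mathrm{OPT})}}\log N$ queries, one can achieve ratio $4$ for $d=2$, ratio $16$ for $d=3$, and ratio $(d-1)^{d+1}/(d-2)<(2/e)\,d^d$ for every $d\ge3$.*

### 5.3 Fewer Queries for the Ratio $d^d+\epsilon$

For the ratio of [15], a nearly linear dependence on $P$ is enough. The idea is to react to all heavy tiles of a trial. Either they cause much reweighting, or they lie in few strips, which we can afford to subdivide.

**The Algorithm:** Let $0<\epsilon\le1$ and $\gamma=\ln(1+\epsilon/(2d))$. Axes with $k_i=0$ receive no dividers and are ignored below. Every position $x$ has a weight $w(x)$, initially $1$, and $W_i$ is the total weight on axis $i$. The weight of a strip is that of the positions in its interior. A strip is *live* if there is such a position.

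Each strip has a *charge*, which is $0$ when the strip is created. It is *full* when its charge is $1$. To *pay* an amount $y$ for a tile, we do the following for each of its live sides: if the side is on axis $i$, we add $k_iy$ to its charge and multiply the weights in its interior by $e^{\gamma k_iy}$.

Algorithm *REFINE*.

1. Start a phase. Put $B_i=W_i/((d+\epsilon)k_i)$. Discard all strips. By a greedy scan, place at most $(d+\epsilon)k_i$ dividers on axis $i$ so that every strip has weight at most $B_i$.
2. Query all current tiles. If none is heavy, return the partitioning.
3. For each heavy tile in turn, pay until it has a full side.
4. If the total paid in this phase is at least $\epsilon$, go to Step (1). Otherwise split every full strip at its midpoint (rounded down) and at its weighted median, and go to Step (2).

**Analysis of the Algorithm.** Step (3) is well defined, because $H_0$ cuts every heavy tile in a live side.

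**Lemma 5.4** *The total amount paid is $O(\log N)$.*

**Proof:** A strip on axis $i$ that is created with weight at most $B_i$ never weighs more than $e^\gamma B_i\le2B_i$. Splitting at the weighted median therefore creates strips of weight at most $B_i$. By induction, every strip has weight at most $e^\gamma B_i$ throughout the phase.

Let $H_{0,i}$ be the set of dividers of $H_0$ on axis $i$, and put
$$\Phi=\sum_i\frac1{k_i}\sum_{x\in H_{0,i}}\ln\frac{w(x)}{W_i}.$$
Initially $\Phi\ge-\ln N$, and always $\Phi\le0$.

While we pay for a heavy tile, some divider of $H_0$ lies inside one of its sides. Its weight contributes growth at rate $\gamma$ to $\Phi$. Each $\ln W_i$ grows at rate at most $\gamma k_ie^\gamma B_i/W_i\le\gamma e^\gamma/(d+\epsilon)$. Thus $\Phi$ grows at rate at least
$$\gamma\Big(1-\frac{d\,e^\gamma}{d+\epsilon}\Big)=\frac{\gamma\epsilon}{2(d+\epsilon)},$$
which is a positive constant. ■

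**Theorem 2** *Given a shape,* REFINE *finds a feasible partitioning with at most $(d+3\epsilon)p_i$ strips on each axis $i$. It tests $O(\min\{K,\log N\}\log N)$ partitionings, each within the same size bound. For every $\epsilon>0$ there is a deterministic $(d^d+\epsilon)$-approximation that makes $O(\mathrm{OPT}\log^{d+1}N)$ queries.*

**Proof:** Strips are split only while less than $\epsilon$ has been paid in the phase. So at most $\epsilon k_i$ strips on axis $i$ are split in a phase, each with at most two dividers. This gives the size bound.

By Lemma 5.4 there are $O(\log N)$ phases. Define the *level* of a tile as $\sum_i\lceil\log_2(v_i-u_i)\rceil$, which is $O(\log N)$. Within a phase, a heavy tile of one trial lies in a heavy tile of the previous trial, and that tile had a side halved. The largest level of a heavy tile therefore drops with each trial, so a phase has $O(\log N)$ trials.

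In addition, every unsuccessful trial fills a new strip. By Lemma 5.4 this happens $O(K\log N)$ times. Together these give the bound on the number of trials.

Without a shape, try the shapes with entries of the form $\lfloor(1+\epsilon)^j\rfloor$ in order of increasing product. Abandon a run if it exceeds the bound on trials or meets a heavy tile with no live side. Some shape with $P\le(1+\epsilon)^d\,\mathrm{OPT}$ succeeds. Summing a geometric series in the last coordinate, the products of the shapes tried add up to $O(\mathrm{OPT}\log^{d-1}N)$. Rescaling $\epsilon$ completes the proof. ■

### 5.4 An Algorithm for MAX-SUM-ID

For sums, a slab with small total contains no heavy tile. This allows a better ratio.

**Theorem 3** *For MAX-SUM-ID, there is a deterministic $2^{d-1}$-approximation that makes $\mathrm{OPT}^{O(\mathrm{OPT})}\log N$ queries.*

**Proof:** Given a shape, report failure if the sum of the array exceeds $P\delta$. Otherwise divide each axis $i\ge2$ greedily into *slabs*. A slab is a longest run of rows whose total, over the full extent of the other axes, is at most $\delta$. If the next row alone exceeds $\delta$, it forms a slab by itself. Two consecutive slabs total more than $\delta$, so each axis has at most $2P$ slabs. We find them by binary search.

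Try every choice of at most $2k_i$ slab boundaries as the dividers of each axis $i\ge2$. For each choice, build up to $p_1$ strips on axis $1$ from left to right. Use binary search to make each strip as long as possible without creating a heavy tile. Return the result if the axis is exhausted. This takes $(2P)^{O(K)}\log N$ queries, and the result has at most $2^{d-1}P$ tiles.

To see that some choice succeeds, take $H_0$. On each axis $i\ge2$, replace every divider in the interior of a slab by the two boundaries of that slab. Each resulting tile lies either in a tile of $H_0$ or in a slab with at least two rows. In both cases it is not heavy. For this choice $p_1$ strips suffice on axis $1$, and the greedy construction uses no more. ■

## 6 Query Lower Bounds

Both of our main lower bounds hide one of many small changes in an instance that has no small solution.

**Lemma 6.1** *Let $h_0,h_1,\dots,h_m$ be heft functions such that, for each tile $r$, we have $h_\theta(r)\ne h_0(r)$ for at most $2d$ values of $\theta$. Let $\mathcal C$ be a set of partitionings, none feasible for $h_0$. If $\theta$ is uniform in $\{1,\dots,m\}$, an algorithm making at most $Q$ queries to $h_\theta$ returns a feasible member of $\mathcal C$ with probability at most $2d(Q+1)/m$.*

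**Proof:** Fix the random bits, and run the algorithm on $h_0$ for at most $Q$ queries. If it returns a member of $\mathcal C$, select one of its tiles that is heavy for $h_0$. For all but $2d(Q+1)$ values of $\theta$, the functions $h_\theta$ and $h_0$ agree on the queried tiles and on the selected tile. For these values the run on $h_\theta$ is the same, and it fails. ■

### 6.1 Monotonic Hefts

**Theorem 4** *For every $c<\kappa_d$, a $c$-approximation for monotonic hefts needs $\Omega(N^{1/d})$ queries, even on instances with bounded $\mathrm{OPT}$ and hefts in $\{0,1\}$. Hence $\kappa_d$ is the query threshold for monotonic hefts.*

**Proof:** Choose an integer $b$ with $c(b+1)^d<\kappa_db^d$. Let every side have length $bm$, where $m$ is large. The *residue* of a coordinate is its class modulo $m$, represented in $\{1,\dots,m\}$. For a tile $r$, let $F(r)$ be the set of residues that do not occur in the interior of any side of $r$.

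Put $\delta=0$. Let $h_0(r)=0$ if $|F(r)|>2d$. Let $h_\theta(r)=0$ if $|F(r)|>2d$ or $\theta\in F(r)$. All other values are $1$. These functions are monotonic, because $F(r)$ shrinks as $r$ grows. (To view them as a single function of the entries of a tile, let each entry encode $m$, $\theta$ and its own coordinates.)

We have $h_\theta(r)\ne h_0(r)$ only if $\theta\in F(r)$ and $|F(r)|\le2d$, as Lemma 6.1 requires. Placing dividers at all positions of residue $\theta$ is feasible for $h_\theta$, so $\mathrm{OPT}\le(b+1)^d$.

Now let $H$ be feasible for $h_0$, with divider set $H_i$ and $q_i$ strips on axis $i$. The sets
$$T_i=\{x/m: x\in H_i\cup\{0\}\}+b\mathbb Z$$
form a pattern with densities $q_i/b$. A choice of one arc per axis corresponds to a tile $r$ of $H$. Since $|F(r)|>2d$, some $\phi\in F(r)$ differs from the residues of all $2d$ boundary coordinates of $r$. The point $\phi/m$ then lies in none of the closed arcs.

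So the pattern is safe, and $H$ has at least $\kappa_db^d$ tiles. Apply Lemma 6.1 to the partitionings with at most $c(b+1)^d$ tiles. This gives $Q=\Omega(m)=\Omega(N^{1/d})$. Theorem 1 supplies the matching upper bound. ■

We note that any constant ratio also needs $\Omega(\mathrm{OPT})$ queries on large arrays, so Theorem 2 is nearly optimal. Divide the array into $b^d$ cubes of side $m$, and declare a tile heavy if it does not lie within a cube. Also declare it heavy if it contains a hidden pair of entries, adjacent along axis $1$ and chosen uniformly within a random cube. Then $b^d\le\mathrm{OPT}\le2b^d$.

Compare with the run in which no pair is hidden. Each query of that run is affected by the pair with probability at most $b^{-d}$. An output with $O(b^d)$ tiles separates the pair with probability $O(b^d/m)$. For large $m$, success therefore requires $\Omega(b^d)$ queries.

### 6.2 The Value of the Threshold

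In this subsection, a *map* is a continuous nondecreasing function $f:\mathbb R\to\mathbb R$ with $f(t)\ge t$ and $f(t+1)=f(t)+1$. The letters $f,g,h$ denote maps, and products denote composition.

The *rotation number* $\rho(f)=\lim f^n(t)/n$ exists by subadditivity of $f^n(0)+1$. It is independent of $t$ and monotone in $f$. We use two facts.

- **(R1)** If $\rho(f)>1/j$, then $f^j(t)>t+1$ for all $t$. Indeed, iterating $f^j(t)\le t+1$ would give $\rho(f)\le1/j$.
- **(R2)** If $fg(t)\le t+1$ for all $t$, then $\rho(f)+\rho(g)\le1$. Indeed, induction gives $f^ng^n(0)\le n$, while $f^ng^n(0)\ge f^n(0)+g^n(0)-1$.

**Lemma 6.2** *For every safe pattern there are maps $f_1,\dots,f_d$ with $\rho(f_i)\ge1/a_i$ such that every product $\pi$ of them, using each index at most once and in any order, satisfies*
$$\pi(t)<t+1\quad\text{for all }t.\tag{1}$$

**Proof:** There are finitely many arcs, and they are closed. So for some $\zeta>0$, no choice of arcs covers the circle even after each is extended by $\zeta$ to the left.

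Consider the integer translates of the intervals between consecutive points of $T_i$. Let $e_i(t)$ be the largest right endpoint of such an interval with left endpoint at most $t$. Let $f_i(t)$ be the average of $e_i$ over $[t,t+\zeta]$. Then $f_i$ is a map, and $e_i(t)\le f_i(t)\le e_i(t+\zeta)$.

By the first inequality, $f_i$ takes each point of $T_i$ at least to the next one, so $\rho(f_i)\ge1/a_i$. By the second, $[t,f_i(t)]$ lies, modulo $1$, in an extended $i$-arc. A violation of (1) would therefore give a cover. ■

**Lemma 6.3** *Among any $j$ of these maps, one has rotation number at most $1/j$.*

**Proof:** Put $t_0=0$. At step $s$, choose the unused map $f$ with the largest $f(t_{s-1})$, and call this value $t_s$. By induction, $t_s\ge g^s(0)$ for every map $g$ not used before step $s$. For the map $g$ used last, (1) gives $g^j(0)\le t_j<1$. Now apply (R1). ■

**Lemma 6.4** *Let $f,g,h$ be three of these maps.*

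*(a) If $\rho(f),\rho(g)>1/3$, then $\rho(f)+2\rho(h)\le1$.*

*(b) If $\rho(g),\rho(h)>1/4$, then $\rho(f)\le1/2$.*

**Proof:** (a) Let $M=\max(f,g)$. By (R2), it suffices to show that $h^2M(t)<t+1$ for all $t$. Suppose this fails at $t$. By symmetry we may assume that $y=f(t)\ge g(t)$. Put $z=h(y)$, so that $h(z)\ge t+1$.

By (1), $hg(y)<t+1\le h(z)$, and hence $g(y)<z$. Also by (1), $g(z)=ghf(t)<t+1$. Therefore
$$g^3(t)\le g^2(y)\le g(z)<t+1,$$
which contradicts (R1).

(b) Suppose first that $g$ and $h$ never agree. By continuity and symmetry we may assume that $g<h$ everywhere. Then $fg^2(t)\le fhg(t)<t+1$, and (R2) gives $\rho(f)\le1-2\rho(g)<1/2$.

Otherwise, fix $t$ with $g(t)=h(t)$. Let $M=\max(gh,hg)$. For every $x$, (1) gives $fM(x)<x+1$. Comparing $g(x)$ with $h(x)$ gives $M(x)\ge\min(g^2(x),h^2(x))$.

Put $y=M(t)$. By the choice of $t$, we have $y=\max(g^2(t),h^2(t))$. Hence, by (R1),
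$$M(y)\ge\min(g^4(t),h^4(t))>t+1>fM(t)=f(y).$$
It follows that $f^2(y)\le fM(y)<y+1$. By (R1), $\rho(f)\le1/2$. ■

**Theorem 5** *We have $\kappa_2=4$ and $\kappa_3=16$. For all $d\ge3$,*
$$d!\le\kappa_d\le\frac{(d-1)^{d+1}}{d-2}.$$

**Proof:** The upper bounds follow from Lemma 5.1. For the lower bounds, take a safe pattern, and let $\rho_1\ge\dots\ge\rho_d$ be the rotation numbers of its maps. Then $\prod a_i\ge1/\prod\rho_i$.

Lemma 6.3 gives $\rho_j\le1/j$, so $\kappa_d\ge d!$. By (R2), $\rho_1+\rho_2\le1$, so $\rho_1\rho_2\le1/4$. This settles $d=2$.

Let $d=3$. If $\rho_3\le1/4$, the product is at most $1/16$. Otherwise $\rho_1\le1/2$ by Lemma 6.4(b). If in addition $\rho_2\le1/3$, the product is at most $1/18$. In the remaining case, Lemma 6.4(a) gives
$$\rho_1\rho_2\rho_3\le\rho_1^2\cdot\frac{1-\rho_1}{2}\le\frac1{16},$$
because $x^2(1-x)$ is increasing on $[0,1/2]$. ■

**Corollary 5.1** *For every $\epsilon>0$ there is a shape for which finding a feasible partitioning with at most $(d-\epsilon)p_i$ strips on every axis needs $\Omega(N^{1/d})$ queries, for general monotonic hefts.*

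**Proof:** By Lemma 6.3, every safe pattern has a density of at least $d$. In the construction for Theorem 4, a partitioning feasible for $h_0$ thus has at least $db$ strips on some axis. Take all $p_i=b+1$ with $b$ large, and apply Lemma 6.1. ■

### 6.3 MAX-SUM-ID

We will place gadgets in a $b\times\dots\times b$ arrangement of blocks. They must not touch each other, and yet must meet every large product set.

**Lemma 6.5** *For every $\epsilon>0$ and all large $b$, one can select tuples from $\{1,\dots,b\}^d$, and label each with a pair of axes, such that:*

*(a) no two selected tuples are at $\ell_\infty$-distance $1$;*

*(b) every product $S_1\times\dots\times S_d$ with all $|S_i|\ge\epsilon b$ contains a selected tuple with each label.*

**Proof:** Give each tuple, independently and uniformly, either a pair of axes or a blank. Select the nonblank tuples whose neighbors at distance $1$ are all blank. This ensures (a).

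For (b), restrict each $S_i$ to its largest class modulo $3$. At least $(\epsilon b/3)^d$ tuples remain, and their neighborhoods are disjoint. A given label is therefore missing with probability $e^{-\Omega(b^d)}$. There are at most $d^22^{db}$ choices of sets and label. Since $d\ge2$, the union bound applies for large $b$. ■

**Theorem 6** *For every $c<2^{d-1}$, a $c$-approximation for MAX-SUM-ID needs $\Omega(N^{1/d})$ queries, even on instances with bounded $\mathrm{OPT}$. Hence the query threshold of MAX-SUM-ID is $2^{d-1}$.*

**Proof:** Choose $\epsilon$ small and then $b$ large, so that Lemma 6.5 applies and
$$c(b+1)^d<2^{d-1}(1-\epsilon)^db^d.$$
Each axis consists of $b$ blocks, each with rows numbered $0,\dots,m$, where $m\ge2$. For $1\le t\le m$, the *inner position* $t$ of a block lies between its rows $t-1$ and $t$. Put $\delta=2m$.

*The arrays.* For each selected tuple with label $(i,j)$, place a gadget in the corresponding product of blocks. It lies in row $0$ on the axes other than $i$ and $j$. In coordinates $(x,y)$ on axes $i$ and $j$, it has

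- the entry $2m$ at $(0,m)$ and at $(m,0)$, and
- the entry $1$ at $(t-1,t)$ and at $(t,t-1)$, for $t=1,\dots,m$.

All other entries are $0$. Call this array $A_0$. To obtain $A_\theta$, in every gadget move the $1$ at $(\theta-1,\theta)$ to $(\theta,\theta)$, and the $1$ at $(\theta,\theta-1)$ to $(\theta-1,\theta-1)$.

Each move crosses only an inner position $\theta$. So the sum of a tile changes only if one of its $2d$ boundary coordinates is such a position, as Lemma 6.1 requires.

*The optimum of $A_\theta$.* Put a divider at inner position $\theta$ of every block. By Lemma 6.5(a), a tile meets at most one gadget, and it does so within one quadrant. The quadrants $x<\theta\le y$ and $y<\theta\le x$ each contain one entry $2m$ and no ones. The other two contain at most $2m$ ones. Thus $\mathrm{OPT}\le(b+1)^d$.

*The optimum of $A_0$.* Take a feasible partitioning and a gadget with label $(i,j)$. If its block on axis $i$ had no inner divider, the entries at $(0,m)$ and $(m-1,m)$ would share a tile, which would be heavy. By symmetry, its block on axis $j$ also has an inner divider.

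Suppose each of these two blocks has exactly one inner divider, at $u$ and $v$ respectively. If $u\ge v$, then $(0,m)$ shares a tile with $(u-1,u)$. If $v\ge u$, then $(m,0)$ shares a tile with $(v,v-1)$. Either tile would be heavy, so one of the two blocks has at least two inner dividers.

By Lemma 6.5(b), every axis therefore has fewer than $\epsilon b$ blocks without an inner divider. Also, at most one axis has $\epsilon b$ or more blocks with fewer than two inner dividers. So $d-1$ axes have at least $2(1-\epsilon)b$ dividers each, and the remaining axis has at least $(1-\epsilon)b$.

Hence no partitioning with at most $c(b+1)^d$ tiles is feasible for $A_0$. Lemma 6.1 gives $Q=\Omega(m)=\Omega(N^{1/d})$, and Theorem 3 supplies the matching upper bound. ■

## 7 Concluding Remarks

We have characterized the approximation ratio at which array partitioning passes from logarithmically many to polynomially many heft queries. In two dimensions, the algorithm of [15] already has the optimal ratio for general monotonic hefts. In higher dimensions one can do better, by coordinating the dividers of different axes as in Example 2.

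Several questions remain. We have not determined $\kappa_d$ for $d\ge4$; for example, we know only that $24\le\kappa_4\le121.5$. We also do not know the exact number of queries needed below the thresholds.

Finally, Theorem 1 is a statement about information, and we make no claim that its algorithm is practical. The doubly exponential dependence on $\mathrm{OPT}$ comes from Ramsey's theorem. It would be interesting to know whether a ratio below $27$ can be achieved in three dimensions with a number of queries polynomial in $\mathrm{OPT}$ and $\log N$.
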